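# The Cost of Fitting Propensity Score and Outcome Models Separately in High-dimensional Semi-supervised Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented inverse probability weighted (AIPW) estimators usually fit the outcome regression (OR) from the labeled data and the propensity score (PS) without using outcomes. Tian, Wu and Tan (2024) instead let the OR fit depend on the fitted PS. We study what this dependence buys. We consider $N$ bounded observations with $p$ well-conditioned covariates, an arbitrary OR, and an $s$-sparse logistic PS whose coefficients have bounded $\ell_1$ norm. Put $k=s\log p$, and suppose that $k=o(\sqrt N)$, $s\ge\log\log p$ and $p\ge (sN)^{1+c}$ for a fixed $c>0$. Sequential fitting attains error $N^{-1/2}$ in polynomial time. With separate fitting, finite-precision weights and an OR fit of bounded norm, the worst-case error of AIPW is at least of order $\sqrt{k/N}$, whatever the PS learner. We prove this unconditionally for prespecified linear OR models of polynomial dimension, and for all polynomial-time OR learners if noisy sparse parities are hard to detect. For OR learners that use statistical queries of tolerance $N^{-1/2}$, we find the exact exponent of the trade-off, allowing arbitrary post-processing of finite-precision fitted values. With $p^{\alpha\log k/(2\log\log k)}$ queries, the optimal error is $N^{-1/2}k^{(1-\alpha)_+/2+o(1)}$. The matching construction shows that separate fitting attains error $N^{-1/2}$ in quasi-polynomial time.

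## 1 Introduction

Semi-supervised learning (SSL) and covariate shift transfer learning (CSTL) combine a labeled sample with an unlabeled sample whose covariates may follow a different law. Inference on regression coefficients in both settings commonly uses AIPW equations (Robins et al., 1994). These involve two nuisance functions: the PS, which is the probability of being labeled given the covariates, and the OR, which is the conditional mean of the outcome.

In most applications the two are fitted separately. One learner regresses the outcome on the covariates in the labeled data, and another regresses the label indicator on the covariates. This is how double machine learning is ordinarily implemented (Chernozhukov et al., 2018). It lets the analyst use any software and reuse one outcome model for many target populations.

Tian, Wu and Tan (2024), building on Tan (2020a), give up this modularity. They fit a sparse logistic PS first and use it to weight the OR fit. Their confidence intervals (CIs) are valid for a misspecified OR model with a sparse limit, and they identify the sequential dependence as the feature that distinguishes their method from earlier ones. Wang and Shah (2020) and Liu et al. (2023) allow an arbitrary OR. They too construct the outcome adjustment from a fitted PS.

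These results show that dependence suffices. They leave open whether it is needed. A better OR learner, a debiased PS learner, or a later calibration step might give the same guarantee while keeping the fits separate.

We answer this question for bounded data, a well-conditioned design, a sparse logistic PS of bounded $\ell_1$ norm, and an arbitrary OR. The dimensions are as in the abstract. Write $k=s\log p$ and
$$t_*=\frac{\log k}{2\log\log k}.$$
There are three contributions.

First, the dependence is statistically unnecessary. An OR fit that reads only the labeled data yields root-$N$ estimation and, under standard nondegeneracy conditions, valid Wald CIs. It takes time $p^{(1+o(1))t_*}$. The same algorithm takes polynomial time if it is given the fitted PS (Theorem 1).

Second, with polynomial resources, separately fitted AIPW has no better worst-case rate than plain weighting, namely $\sqrt{k/N}$. This holds for all finite-precision weights that do not use the outcomes, when the OR fit has bounded $L^2$ norm. It is unconditional for linear OR models of polynomial dimension (Theorem 2). It holds for all polynomial-time OR learners under a standard hardness assumption on noisy sparse parities (Theorem 3).

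Third, for OR learners in the statistical query model, $p^{(1+o(1))t_*}$ is the threshold for root-$N$ estimation, and we determine the optimal error exponent below it (Theorem 4). This result needs no hardness assumption and allows any post-processing of finite-precision fitted values.

The upper bound is related to multiaccuracy and target-independent prediction (Hébert-Johnson et al., 2018; Kim et al., 2022; Kern et al., 2024). Hébert-Johnson et al. also link the computation of such predictors to agnostic learning. The main new step here is a converse: in high dimensions, neither the weights nor a subsequent correction can make up for an OR learner that fails at this task.

Section 2 gives the setup and Section 3 the estimators. Section 4 states the theory, Section 5 compares it with earlier work, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Setup and preliminaries

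### 2.1 Data and target parameters

We observe $N$ independent copies of $(X,R,RY)$. Here $X=(X_0,X_1,\dots,X_p)^T$ has $X_0=1$, and $R$ indicates that $Y$ is observed. When the PS model uses basis functions, $X$ stands for those functions. With an observation index $i$, $X_i$ denotes the whole vector for unit $i$. The labeled dataset is $\mathcal L=\{(X_i,Y_i):R_i=1\}$.

Let $Z=(Z_0,\dots,Z_{m-1})^T$ consist of the first $m$ entries of $X$, with $m$ fixed. Put $V=1$ if the target is the whole population (SSL), and $V=1-R$ if it is the unlabeled population (CSTL). For an increasing inverse link $\psi$, the regression coefficient $\beta^*$ solves
$$E\{V\psi(\beta^TZ)Z\}=\mu,\qquad \mu=E(VYZ).\tag{1}$$
The regression model may be misspecified. The missing outcomes enter (1) only through $\mu$, so we state rates for a fixed coordinate $\mu_l$. Remark 1 transfers the lower bounds to $\beta^*$. For $V=1$, the coordinate $\mu_0$ is the mean $E(Y)$.

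### 2.2 General assumptions

Fix constants $B\ge2$ and $0<\nu\le1/2$. Let $\mathcal P$ be the set of laws satisfying the following.

**Assumption 1.**

(i) $Y$ and $R$ are independent given $X$, $|Y|\le1$, and $\max_j|X_j|\le1$.

(ii) $P(R=1\mid X)=\{1+w^*(X)\}^{-1}$, where $w^*(X)=\exp(-\gamma^{*T}X)$, $\|\gamma^*\|_0\le s$ and $\|\gamma^*\|_1\le B$.

(iii) $\Omega=E(RXX^T)\succeq\nu I$.

Nothing else is assumed about $E(Y\mid X)$. We measure worst-case error by
$$\operatorname{rad}(\hat\mu_l)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P(|\hat\mu_l-\mu_l|>r)\le\tfrac14\Big\}.$$
If $r<\operatorname{rad}(\hat\mu_l)$, any CI centered at $\hat\mu_l$ with coverage $0.9$ over $\mathcal P$ has half-length above $r$ with probability at least $0.15$ under some law in $\mathcal P$.

### 2.3 AIPW estimating equations

Given fitted odds $\hat w$ and a fitted OR $\hat\phi$, define
$$\xi=(V-1+R)Y+(1-R)\hat\phi(X)+R\,\hat w(X)\{Y-\hat\phi(X)\}.\tag{2}$$
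This is observed for both choices of $V$. With $\tilde E$ a sample average, the AIPW estimators $\hat\mu$ and $\hat\beta$ are given by
$$\hat\mu=\tilde E(\xi Z),\qquad \tilde E\{V\psi(\hat\beta^TZ)Z\}=\hat\mu.\tag{3}$$
Assumption 1 implies $E\{(1-R)f(X,Y)\}=E\{Rw^*(X)f(X,Y)\}$. Hence, for fixed $\hat w$ and $\hat\phi$,
$$E(\xi Z)-\mu=E\big[R\{\hat w(X)-w^*(X)\}\{Y-\hat\phi(X)\}Z\big].\tag{4}$$

### 2.4 Separately fitted estimators

In the next two definitions, every stage may use $(R_1,\dots,R_N)$ and a shared random seed. Write $\|f\|^2=E\{f(X)^2\mid R=1\}$.

**Definition 1.** An estimator is of *separate AIPW type* if
$$\hat\mu_l=\frac1N\sum_{i=1}^N(1-R_i)\hat\phi_i(X_i)Z_{il}+\kappa(\mathcal L,M),\tag{5}$$
where:

(a) the OR learner computes functions $\hat\phi_1,\dots,\hat\phi_N$ from $\mathcal L$, with $\max_i\|\hat\phi_i\|=O_P(1)$ uniformly over $\mathcal P$;

(b) the PS learner computes $M$ from the covariates of all $N$ units, and $M$ takes at most $2^L$ values;

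(c) the function $\kappa$ is arbitrary.

For (3), take $M$ to be the list of fitted weights. If weights and fitted values are bounded by a power of $N$, rounding the weights to $O(\log N)$ bits changes $\hat\mu_l$ by $O(1/N)$. Thus $L=O(N\log N)$ suffices. The index on $\hat\phi_i$ accommodates sample splitting and cross-fitting. The norm condition in (a) is automatic if predictions are truncated to the range of $Y$.

The second definition removes the additive form (5). A *statistical query* (Kearns, 1998) is a function $f(x,y)\in[-1,1]$. An oracle of tolerance $\tau$ answers it with any number within $\tau$ of $E\{f(X,Y)\mid R=1\}$. This models algorithms that access the data through approximate averages.

**Definition 2.** A *$(Q,\tau)$-query estimator* has three stages.

(a) The OR learner makes at most $Q$ adaptive queries of tolerance $\tau$ and outputs any object $H$.

(b) A summary $M$, taking at most $2^L$ values, is computed from $H$ and the covariates of all units.

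(c) The estimate is an arbitrary function $\kappa(\mathcal L,H,M)$.

For these estimators, the supremum in $\operatorname{rad}$ also runs over all valid oracles. Neither definition limits the computation used for $M$ or $\kappa$.

## 3 Method

We give one algorithm with a sequential version and a separate version. Split the data into folds $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of size $n=\lfloor N/3\rfloor$, with averages $\tilde E_1,\tilde E_2,\tilde E_3$. Put $\lambda=\sqrt{\log p/n}$.

### 3.1 Specification of the nuisance fits

In view of (4), we make the OR residual nearly orthogonal to a finite list $\mathcal C$ of test functions. The list carries a probability distribution $\Pi$.

*Sequential version.* The list consists of the functions
$$\pm e^{-B}\hat w(X)Z_lX_j,\qquad 0\le l<m,\quad 0\le j\le p,$$
with $\Pi$ uniform. We assign them degree $1$. They correspond to the weighted interaction moments of Tian, Wu and Tan (2024).

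*Separate version of order $t$.* The list consists of the functions
$$\pm Z_lX_{j_1}\cdots X_{j_r},\qquad 1\le r\le t,\quad 0\le l<m,\quad 0\le j_1,\dots,j_r\le p.$$
We call $r$ the degree. Under $\Pi$, the degree has probability proportional to $2^{-r}$, and the sign and indices are uniform. There are at most $4m(p+1)^t$ entries.

### 3.2 Estimation procedures

For the PS we use a constrained form of regularized calibrated estimation (Tan, 2020b):
$$\hat\gamma\in\arg\min_{\|\gamma\|_1\le B}\ \tilde E_1\{Re^{-\gamma^TX}+(1-R)\gamma^TX\}+6e^B\lambda\|\gamma\|_1.\tag{6}$$
An optimization error of $\lambda^2$ is allowed. Set $\hat w(x)=\exp(-\hat\gamma^Tx)$.

For the OR, number the units of $\mathcal T_2$ by $i=1,\dots,n$. Start from $\Pi_1=\Pi$ and set
$$\begin{aligned}
\phi^{(i)}(x)&=\operatorname{sign}\Big\{\sum_{c\in\mathcal C}\Pi_i(c)c(x)\Big\},\\
e_i(c)&=R_i\{Y_i-\phi^{(i)}(X_i)\}c(X_i),\\
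\Pi_{i+1}(c)&\propto\Pi_i(c)\exp\{\lambda e_i(c)\}.
\end{aligned}\tag{7}$$
The fit is $\hat\phi=n^{-1}\sum_i\phi^{(i)}$. This is an exponential-weights scheme with online-to-batch conversion, in the manner of Gupta et al. (2022). In the separate version it never reads an unlabeled covariate. Finally, evaluate (3) on $\mathcal T_3$.

The separate version also has a query implementation. Replace $e_i(c)$ by twice the answer to the query $\{y-\phi^{(i)}(x)\}c(x)/2$, truncated to $[-2,2]$. This uses $n|\mathcal C|$ queries.

Apart from the convex program (6), the cost is $O(n^2mp)$ operations for the sequential version and $O\{n^2tm(p+1)^t\}$ for the separate version.

## 4 Theoretical analysis

In Sections 4.1 and 4.2 we assume $p\ge\max(m,40)$, and $C$ denotes constants depending only on $(B,\nu)$.

### 4.1 Properties of the nuisance estimators

**Proposition 1.** Under Assumption 1, with probability at least $1-4/p$, the error $b=\hat\gamma-\gamma^*$ satisfies $\|b\|_1\le Cs\lambda$ and $b^T\Omega b\le Cs\lambda^2$.

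**Proposition 2.** Under Assumption 1, with probability at least $1-1/p$, every $c\in\mathcal C$ of degree $r$ satisfies
$$\big|E[R\{Y-\hat\phi(X)\}c(X)]\big|\le13r\lambda,$$
where the expectation is over a new observation. The same bound holds surely for the query implementation when $\tau\le\lambda$.

### 4.2 Large sample properties of the AIPW estimators

Let $\zeta(\beta)=\{\xi-V\psi(\beta^TZ)\}Z$. Define
$$\hat\Gamma=\tilde E_3\{V\psi'(\hat\beta^TZ)ZZ^T\},\qquad \hat\Lambda=\tilde E_3\{\zeta(\hat\beta)\zeta(\hat\beta)^T\},\qquad \hat\Sigma=\hat\Gamma^{-1}\hat\Lambda\hat\Gamma^{-1}.$$

**Theorem 1.** Suppose Assumption 1 holds. Put
$$\mathsf b_N=\begin{cases}k/N&\text{for the sequential version},\\[2pt] k/N+(B^t/t!)\sqrt{k/N}&\text{for the separate version of order }t.\end{cases}$$

(i) $\operatorname{rad}(\hat\mu_l)\le C(N^{-1/2}+\mathsf b_N)$.

(ii) Suppose also that $\psi$ is twice continuously differentiable with $\psi'>0$, that (1) has a solution with $\|\beta^*\|_1\le B$, and that $\operatorname{Var}(Y\mid X)\ge v_0$ for a constant $v_0>0$. If $p\to\infty$ and $\mathsf b_N=o(N^{-1/2})$, then for each fixed $v\ne0$, uniformly over these laws,
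$$\frac{\sqrt n\,v^T(\hat\beta-\beta^*)}{(v^T\hat\Sigma v)^{1/2}}\xrightarrow{d}\mathrm N(0,1).$$

Both statements also hold for the query implementation with $\tau\le\lambda$.

When $k=o(\sqrt N)$, the condition on $\mathsf b_N$ holds for the sequential version. It also holds for the separate version if $t$ is the least integer with $t!/B^t\ge\sqrt k\log k$. This choice has $t=(1+o(1))t_*$.

The proof also applies with $t=0$ and $\hat\phi=0$. It then gives error $O(\sqrt{k/N})$ for plain inverse probability weighting.

### 4.3 Lower bounds for separate fitting

The remaining results concern the following regime, as $N\to\infty$.

**Assumption 2.** For a fixed $\eta\in(0,1)$,
$$k=o(\sqrt N),\qquad s\ge\log\log p,\qquad N\log^2N\le L\le p^{1-\eta}/s.$$

If $p\ge(sN)^{1+c}$ for a fixed $c>0$, the last condition holds with $L=\lceil N\log^2N\rceil$ and a suitable $\eta$. This $L$ is enough to record all fitted values.

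**Theorem 2.** Suppose Assumption 2 holds. Let $\hat\mu_l$ be of separate AIPW type, with every $\hat\phi_i$ in a prespecified linear space of dimension $q$.

(i) If $q\le p^K$ for a fixed $K$, then $\operatorname{rad}(\hat\mu_l)\ge c\sqrt{k/N}$ for all large $N$, where $c=c(K,\eta)>0$.

(ii) If $q\le p^{\alpha t_*}$ for a fixed $\alpha\in(0,1)$, then $\operatorname{rad}(\hat\mu_l)\ge N^{-1/2}k^{(1-\alpha)/2-o(1)}$.

The basis in Theorem 2 is arbitrary, and the coefficients may be chosen with unlimited computation.

For nonlinear learners we use a hardness assumption. Write $\chi_S(x)=\prod_{j\in S}x_j$.

**Assumption 3 (noisy sparse parity).** For every $K$ there is a $t$ such that, for all large $d$, no randomized Boolean circuit of size $d^K$ has advantage $1/3$ in the following test. The input consists of independent pairs $(x,y)$, with $x$ uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$. Under the null, $E(y\mid x)=0$. Under the alternative, $E(y\mid x)=\chi_S(x)/2$ for one uniformly random $t$-element set $S$.

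Here advantage means the difference between the two acceptance probabilities. Assumption 3 is a standard conjecture, stated for circuits. See Feldman et al. (2009) for the problem, and Valiant (2015) for an algorithm that takes time about $d^{0.8t}$.

Call an OR learner *polynomial-time* if, on binary data and for some fixed $K$, training and each evaluation take at most $p^K$ bit operations, and $|\hat\phi_i|\le p^K$.

**Theorem 3.** Suppose Assumptions 2 and 3 hold. For every estimator of separate AIPW type with a polynomial-time OR learner, there is a $c>0$ such that $\operatorname{rad}(\hat\mu_l)\ge c\sqrt{k/N}$ for all large $N$.

For query learners we need neither Assumption 3 nor the additive form, and the bound is sharp.

**Theorem 4.** Suppose Assumption 2 holds.

(i) If $Q/\tau^2\le p^K$ for a fixed $K$, every $(Q,\tau)$-query estimator has $\operatorname{rad}(\hat\mu_l)\ge c\sqrt{k/N}$ for all large $N$, where $c=c(K,\eta)>0$.

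(ii) Let $\mathcal R_N(\alpha)$ be the infimum of $\operatorname{rad}(\hat\mu_l)$ over all $(p^{\alpha t_*},N^{-1/2})$-query estimators. For each fixed $\alpha>0$,
$$\mathcal R_N(\alpha)=N^{-1/2}\,k^{(1-\alpha)_+/2+o(1)}.$$
For $\alpha>1$, moreover, $\mathcal R_N(\alpha)\asymp N^{-1/2}$.

All three lower bounds use one family of laws. Its PS has $t$ strong coefficients and of order $s$ weak ones. The outcome depends on an interaction between the strong covariates and the weak direction.

The PS learner can find the strong covariates, but it cannot locate the weak ones. Lemma S4 shows that no summary of $L$ bits retains their contribution. The outcomes do identify the weak direction, but extracting it from the labeled data requires a search for a $t$-fold interaction. Weighting by the fitted PS removes that search, because under the weighted law the interaction has a linear component.

**Remark 1.** Let $\psi$ be the identity or $\tanh$; the latter is logistic regression with $\pm1$ coding. The family used in the proofs then satisfies the conditions of Theorem 1(ii) on $\beta^*$ and $\operatorname{Var}(Y\mid X)$, by Lemma S3. Both links are 1-Lipschitz, so (1) and (3) give, on this family,
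$$\|\hat\beta-\beta^*\|_1\ge|\hat\mu_l-\mu_l|-O_P(N^{-1/2}).$$
Hence each lower bound of larger order than $N^{-1/2}$ also holds for $\hat\beta$, up to a constant factor and with probability at least $1/4-o(1)$.

**Remark 2.** The model grows with $s$, so we may apply the theorems with $\lceil\log\log p\rceil$ in place of $s$. For $L=\lceil N\log^2N\rceil$, root-$N$ estimation therefore already fails in Theorems 2(i), 3 and 4(i) when $p\ge N^{1+c}$.

## 5 Comparison with previous methods

### 5.1 Methods covered by the framework

Subject to its norm and precision conditions, Definition 1 covers:

- AIPW with or without cross-fitting, including the two AIPW comparators of Tian, Wu and Tan (2024);
- any debiased, undersmoothed or balancing weights that do not use the outcomes;
- isotonic calibration of each fit, as in van der Laan et al. (2024).

Van der Laan et al. (2024) obtain doubly robust inference under a partial orthogonality condition. Under Assumptions 2 and 3, Theorem 3 shows that better polynomial-time OR learners cannot remove the need for some such extra condition, even when the PS is sparse logistic.

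In Definition 2, $M$ may list both fitted values for every unit. For query learners, Theorem 4 therefore covers targeted maximum likelihood (van der Laan and Rubin, 2006) and the corrections of Benkeser et al. (2017). It also covers any analysis of a short list of covariates selected by the two learners. Since $M$ may depend on $H$, passing information from the OR fit to the PS fit does not help. The useful direction is the one chosen by Tian, Wu and Tan.

### 5.2 Rate comparison

The sequential rate in Theorem 1 is known in substance from Wang and Shah (2020) and Liu et al. (2023). We include it so that both versions are compared under the same assumptions. Kim et al. (2022) and Kern et al. (2024) bound the bias of target-independent predictors by their multiaccuracy error. In the separate version, identity (4) multiplies that error by the PS error, and the product is small enough for Wald inference.

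Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that the product of the nuisance errors is unimprovable when only those errors are known. Their bounds concern statistically hard problems. Here both learners may exploit the logistic model, and root-$N$ inference is possible in polynomial time. The obstruction comes only from keeping the fits apart.

Several ingredients of the proofs are classical:

- polynomial approximation in agnostic learning (Kalai et al., 2008);
- orthogonality bounds for linear approximation (Barron, 1993) and statistical queries (Blum et al., 1994);
- hidden sparse perturbations (Cai and Guo, 2017);
- information bounds for short messages (Shamir, 2014; Anantharam et al., 2013).

## 6 Summary

Under Assumptions 1 and 2, the benefit of sequential nuisance fitting is computational. Separate fitting reaches the root-$N$ rate with $p^{(1+o(1))t_*}$ operations. This exponent is optimal for query learners. For estimators of separate AIPW type, polynomial resources do not suffice for linear OR models or, under Assumption 3, for general learners.

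The lower bounds are asymptotic and worst-case, and their constants decrease rapidly with $K$. They do not cover $p\lesssim N$, or OR learners that read the unlabeled covariates. We have not addressed efficiency constants or vanishing labeling probabilities. It remains open whether Theorem 3 extends to the arbitrary post-processing allowed in Theorem 4.

---

# Supplementary Material

Section I gives two tools. Sections II and III prove the upper bounds. Section IV constructs the family used for the lower bounds, and Section V proves Theorems 2–4.

## I Technical tools

We write $I(\cdot\,;\cdot)$ for mutual information, in natural units, and TV for total variation distance.

**Lemma S1.** Let $f$ be a real polynomial of degree $t\ge1$ with leading coefficient $c$. If $\omega$ is uniform on $[-1,1]$, then $P\{|f(\omega)|\le|c|e^{-3t}\}\le1/3$.

**Proof.** Let $x_1,\dots,x_t$ be the real parts of the roots. Then $|f(\omega)|\ge|c|\prod_j|\omega-x_j|$. For each $j$,
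$$E\log^+\frac1{|\omega-x_j|}\le\frac12\int_{-1}^1\log\frac1{|y|}\,dy=1.$$
Apply Markov's inequality to the sum over $j$. □

**Lemma S2.** Let $(\tilde u_j,U_j)$, $j=1,\dots,d$, be independent pairs with finite ranges, such that $P(\tilde u_j\ne0\mid U_j)\le\varepsilon\le1$. Let $\Xi$ be independent of these pairs. If $M$ is a function of $(U,\Xi)$ with at most $2^L$ values, then $I(\tilde u;M,\Xi)\le\varepsilon L$.

**Proof.** The joint law can be generated as follows. Draw $(U,\Xi)$. Independently, draw a set $A$ containing each index with probability $\varepsilon$, independently across indices. For $j\notin A$ put $\tilde u_j=0$. For $j\in A$, give $\tilde u_j$ each nonzero value $v$ with probability $P(\tilde u_j=v\mid U_j)/\varepsilon$, and the value $0$ otherwise.

Data processing and independence give
$$I(\tilde u;M,\Xi)\le I(A,U_A;M,\Xi)=I(U_A;M\mid A,\Xi).$$
For a fixed set $A$, the chain rule and the independence of the $U_j$ give
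$$I(U_A;M\mid\Xi)=\sum_{j\in A}I(U_j;M,U_{A\cap[1,j)}\mid\Xi)\le\sum_{j\in A}I(U_j;M,U_{[1,j)}\mid\Xi).$$
The average of the right side over $A$ is $\varepsilon I(U;M\mid\Xi)\le\varepsilon L\log 2$. □

## II Proofs of Propositions 1 and 2

### II.1 Proof of Proposition 1

Let $\ell$ be the unpenalized loss in (6). The gradient $\nabla\ell(\gamma^*)=\tilde E_1\{(1-R-Rw^*)X\}$ has mean zero and summands with entries bounded by $e^B$. By Hoeffding's inequality and a union bound, with probability at least $1-4/p$,
$$\|\nabla\ell(\gamma^*)\|_\infty\le2e^B\lambda,\qquad \|\tilde E_1(RXX^T)-\Omega\|_{\max}\le3\lambda.$$

On the constraint set, $\nabla^2\ell\succeq e^{-B}\tilde E_1(RXX^T)$. Since $\|b\|_1\le2B$ and $3Be^{-B}\le e^B$,
$$\ell(\hat\gamma)-\ell(\gamma^*)\ge\tfrac12e^{-B}b^T\Omega b-3e^B\lambda\|b\|_1.$$
Let $S_\gamma$ be the support of $\gamma^*$. By the definition of $\hat\gamma$, the left side is at most $6e^B\lambda(\|b_{S_\gamma}\|_1-\|b_{S_\gamma^c}\|_1)+\lambda^2$. Therefore
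$$\tfrac12e^{-B}b^T\Omega b+3e^B\lambda\|b\|_1\le12e^B\lambda\|b_{S_\gamma}\|_1+\lambda^2\le12e^B\lambda\sqrt{s\,b^T\Omega b/\nu}+\lambda^2.$$
Solving this quadratic inequality gives $b^T\Omega b\le Cs\lambda^2$. Substituting back gives $\|b\|_1\le Cs\lambda$. □

### II.2 Proof of Proposition 2

Condition on $\mathcal T_1$. Every $c$ of degree $r$ has $|c|\le1$ and
$$\log\{1/\Pi(c)\}\le\log(2m)+r\log(2p+2)\le4r\log p.$$
The choice of sign in (7) ensures that, for all $x$ and all $|y|\le1$,
$$\{y-\phi^{(i)}(x)\}\sum_c\Pi_i(c)c(x)\le0.\tag{S1}$$
Thus $\sum_c\Pi_i(c)e_i(c)\le0$. Since $|e_i(c)|\le2$, Hoeffding's lemma gives $\sum_c\Pi_i(c)e^{\lambda e_i(c)}\le e^{2\lambda^2}$. Multiplying over $i$ yields
$$\sum_c\Pi(c)\exp\Big\{\lambda\sum_ie_i(c)\Big\}\le e^{2n\lambda^2}.$$
Hence, for every $c$,
$$\sum_ie_i(c)\le2n\lambda+\lambda^{-1}\log\{1/\Pi(c)\}.\tag{S2}$$

Let $\bar e_i(c)$ be the conditional mean of $e_i(c)$ given the earlier observations. By the conditional Hoeffding lemma and Markov's inequality, outside an event of probability $\Pi(c)/p$,
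$$\sum_i\{\bar e_i(c)-e_i(c)\}\le2n\lambda+\lambda^{-1}\log\{p/\Pi(c)\}.$$
Take a union bound over $c$ and add (S2). This gives
$$E[R\{Y-\hat\phi(X)\}c(X)]=\frac1n\sum_i\bar e_i(c)\le(5+8r)\lambda\le13r\lambda.$$
The list is closed under negation, so the bound is two-sided.

In the query implementation, $e_i(c)$ is within $2\tau$ of $E[\{Y-\phi^{(i)}(X)\}c(X)\mid R=1]$. By (S1), $\sum_c\Pi_i(c)e_i(c)\le2\tau$, so (S2) holds with an extra term $2n\tau$. It follows that
$$E[\{Y-\hat\phi(X)\}c(X)\mid R=1]\le(2+4r)\lambda+4\tau\le13r\lambda.$$
Multiply by $P(R=1)$. □

## III Proof of Theorem 1

### III.1 Proof of Theorem 1(i)

Work on the events of Propositions 1 and 2, which have joint probability at least $1-5/p$. We bound each coordinate of the bias (4).

*Sequential version.* Taylor's theorem gives
$$|w^*(X)-\hat w(X)-\hat w(X)b^TX|\le\tfrac12e^B(b^TX)^2.$$
Since $|Y-\hat\phi(X)|\le2$, the bias is at most
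$$13e^B\lambda\|b\|_1+e^Bb^T\Omega b\le Cs\lambda^2.$$

*Separate version.* Expand
$$\hat w(X)-w^*(X)=\sum_{r\ge1}\frac{(-1)^r}{r!}\,(b^TX)\sum_{j=0}^{r-1}(\hat\gamma^TX)^j(\gamma^{*T}X)^{r-1-j}.$$
The $r$th term is a combination of products of $r$ entries of $X$. Its coefficients have $\ell_1$ norm at most $\|b\|_1B^{r-1}/(r-1)!$. The same term is bounded pointwise by $|b^TX|B^{r-1}/(r-1)!$.

Use Proposition 2 for $r\le t$, and the pointwise bound with the Cauchy–Schwarz inequality for $r>t$. The bias is at most
$$13\lambda\|b\|_1\sum_{r=1}^t\frac{rB^{r-1}}{(r-1)!}+2(b^T\Omega b)^{1/2}\sum_{r\ge t}\frac{B^r}{r!}\le Cs\lambda^2+C\frac{B^t}{t!}\sqrt s\,\lambda.$$

In both cases the bias is at most $C\mathsf b_N$. Given the first two folds, $\hat\mu_l$ is an average of $n$ independent terms bounded by $1+2e^B$. Chebyshev's inequality and $5/p\le1/8$ complete the proof. □

### III.2 Proof of Theorem 1(ii)

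Condition on the first two folds, in the same event. The vector $\zeta(\beta^*)$ is bounded and has mean $o(N^{-1/2})$. When $R=1$, the coefficient of $Y$ in $\xi$ is $V+\hat w(X)\ge e^{-B}$. So the covariance matrix $\Lambda$ of $\zeta(\beta^*)$ satisfies $\Lambda\succeq e^{-2B}v_0\nu I$. Also,
$$E(VZZ^T)\succeq E\{Rw^*(X)ZZ^T\}\succeq e^{-B}\nu I.$$

The map $-\tilde E_3\zeta(\beta)$ is the gradient of a convex function with Hessian $\tilde E_3\{V\psi'(\beta^TZ)ZZ^T\}$. With probability tending to one, this Hessian is positive definite everywhere. On the unit ball around $\beta^*$ it is then also Lipschitz and uniformly bounded below.

Since $\tilde E_3\zeta(\beta^*)=O_P(n^{-1/2})$, there is with probability tending to one a unique root $\hat\beta$, and $\hat\beta-\beta^*=O_P(n^{-1/2})$. A Taylor expansion gives
$$\hat\beta-\beta^*=\Gamma^{-1}\tilde E_3\zeta(\beta^*)+O_P(1/n),\qquad \Gamma=E\{V\psi'(\beta^{*T}Z)ZZ^T\}.$$
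Chebyshev's inequality gives $\hat\Gamma-\Gamma=o_P(1)$ and $\hat\Lambda-\Lambda=o_P(1)$. The conditional Berry–Esseen theorem now gives the limit. All bounds depend only on the stated constants, so the convergence is uniform. □

## IV Technical lemmas for the lower bounds

Assumption 2 is in force from here on, and $N$ is large.

### IV.1 A family of laws

Let $d=\lfloor p/3\rfloor$. Choose two disjoint blocks $X'$ and $X''$ of $d$ covariates each, disjoint from $Z$. For an integer $1\le t\le s/2-1$, possibly depending on $N$, put
$$a=\frac1{2t},\qquad \delta=\frac\eta6\sqrt{\frac{\log p}{N}},\qquad \Delta=\frac{a^t\sqrt s\,\delta}{64}=\frac{\eta}{384}(2t)^{-t}\sqrt{\frac kN}.$$
Note that $s\delta\to0$.

The parameters are a $t$-element set $S\subset\{1,\dots,d\}$, a vector $u\in\{0,\pm1\}^d$, a number $\omega\in[-1,1]$ and a sign $\sigma$. They determine the following law.

- $P(R=1)=1/2$.
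- Given $R=1$, the $p$ nonconstant covariates are independent uniform signs.
- Given $R=0$, they are independent signs. The mean of $X'_j$ is $a\omega\mathbf 1\{j\in S\}$, the mean of $X''_j$ is $\sigma\delta u_j$, and all other means are zero.
- $Y\in\{\pm1\}$, with
$$E(Y\mid X,R)=\tfrac12Z_l\,\chi_S(X')\,g_u(X''),\qquad g_u(x)=\sin(u^Tx/\sqrt s).$$

The labeled law does not depend on $(\omega,\sigma)$. In this family, $\|\cdot\|$ is the $L^2$ norm for the uniform law on the cube, and we write $\langle\cdot,\cdot\rangle$ for its inner product. Call $u$ *regular* if $s/8\le\|u\|_0\le s/2$.

**Lemma S3.** For regular $u$, this law belongs to $\mathcal P$, and $\mu_l=\sigma\omega^tD_u$. Here $D_u\ge\Delta$ does not depend on $(S,\omega,\sigma)$. Moreover, $\operatorname{Var}(Y\mid X)\ge3/4$, and $\|\beta^*\|_1\le1$ when $\psi$ is the identity or $\tanh$.

**Proof.** Let $\theta_j=E(X_j\mid R=0)$ for $j\ge1$. Then
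$$w^*(x)=\prod_j(1+\theta_jx_j)=\prod_j(1-\theta_j^2)^{1/2}\exp(x_j\operatorname{artanh}\theta_j).$$
So the PS is logistic, with at most $1+t+s/2\le s$ nonzero coefficients. Since $|\theta_j|\le1/2$ and $\sum_j|\theta_j|\le1$,
$$\|\gamma^*\|_1=-\sum_j\log(1-|\theta_j|)\le2.$$
Also $\Omega=I/2$. Hence Assumption 1 holds.

Labeled units contribute zero to $\mu_l$, because $\chi_S$ has mean zero under the uniform law. Put $J=\|u\|_0$ and $\vartheta_0=s^{-1/2}$. By independence, $\mu_l=\sigma\omega^tD_u$, where
$$D_u=\tfrac14a^t\operatorname{Im}(\cos\vartheta_0+\mathrm i\,\delta\sin\vartheta_0)^J.$$
This complex power has modulus at least $\{1-1/(2s)\}^J\ge3/4$. Its argument is $J\arctan(\delta\tan\vartheta_0)$. By concavity of the arctangent,
$$\delta\vartheta_0\le\arctan(\delta\tan\vartheta_0)\le2\delta\vartheta_0.$$
So the argument lies in $[\sqrt s\,\delta/8,\sqrt s\,\delta]\subset[0,1]$. Since $\sin y\ge2y/3$ on $[0,1]$, we get $D_u\ge\Delta$.

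The variance bound follows from $|E(Y\mid X)|\le1/2$. The other coordinates of $\mu$ vanish. For the two odd links, (1) is solved by the vector whose $l$th entry is $\psi^{-1}(\mu_l/EV)$ and whose other entries are zero. Finally, $|\mu_l/EV|\le1/2$. □

We now make the parameters independent and random.

- The set $S$ and the sign $\sigma$ are uniform.
- The $u_j$ are independent, with $P(u_j=1)=P(u_j=-1)=\rho/2$, where $\rho=s/(4d)\le s/p$.
- The number $\omega$ is either equal to $1$ or uniform on $[-1,1]$, as specified in each proof.

By Chebyshev's inequality, $u$ is regular with probability at least $1-16/s\to1$. All probabilities below refer to this mixture.

### IV.2 A short summary does not reveal the sign

**Lemma S4.** Let $M$ be a function of all covariates, the label indicators and the seed, taking at most $2^L$ values. Put
$$\mathcal V=(S,u,\omega,R_1,\dots,R_N,\text{seed},\mathcal L,M).$$
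The conditional laws of $\mathcal V$ given $\sigma=1$ and given $\sigma=-1$ are within $6p^{-\eta/4}$ in total variation.

**Proof.** Condition on the label indicators, and first take $\sigma=1$. Let $U_j$ be the column of values of $X''_j$ among the unlabeled units. Let $\Xi$ consist of $S$, $\omega$, the seed and all remaining covariate values. The pairs $(u_j,U_j)$ are independent, $\Xi$ is independent of them, and $M$ is a function of $(U,\Xi)$.

Call column $j$ *typical* if the sum of its entries is at most $3\sqrt{N\log p}$ in absolute value. Put $\tilde u_j=u_j$ for typical columns and $\tilde u_j=0$ otherwise. Given $u_j$, the sum has mean at most $N\delta\le\sqrt{N\log p}$ in absolute value. So Hoeffding's inequality gives
$$P(\tilde u\ne u)\le2dp^{-2}\le1/p.$$

On a typical column, the likelihood ratio of $u_j=\pm1$ to $u_j=0$ is
$$\prod_i(1\pm\delta U_{ij})\le\exp\big(3\delta\sqrt{N\log p}\big)=p^{\eta/2}.$$
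Bayes' rule then gives $P(\tilde u_j\ne0\mid U_j)\le2\rho p^{\eta/2}\le1$ for every value of $U_j$. By Lemma S2 and Assumption 2,
$$I(\tilde u;M,\Xi)\le2sLp^{\eta/2-1}\le2p^{-\eta/2}.$$

Let $\mathsf Q_u$ be the law of $(M,\Xi)$ given $u$, and let $\bar{\mathsf Q}$ be its average over $u$. Apply Pinsker's inequality, then replace $\tilde u$ by $u$ in both the joint law and the product law. This gives
$$E\,\mathrm{TV}(\mathsf Q_u,\bar{\mathsf Q})\le p^{-\eta/4}+2/p.$$
Since $u$ and $-u$ have the same law, $E\,\mathrm{TV}(\mathsf Q_u,\mathsf Q_{-u})\le6p^{-\eta/4}$.

Given $(u,\sigma)$, the law of $(M,\Xi)$ is $\mathsf Q_{\sigma u}$. The labeled outcomes are drawn from $(u,\Xi)$ by a kernel that involves neither $U$ nor $\sigma$. Appending them cannot increase the total variation distance. □

### IV.3 What an accurate AIPW estimator requires of the OR fit

Let $W_\sigma(x'')=\prod_j(1+\sigma\delta u_jx''_j)$. For an estimator of the form (5), define
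$$\bar f(x)=\frac1N\sum_i(1-R_i)\hat\phi_i(x)z_l,$$
$$h(x')=E_{\rm unif}\big[\bar f(X)\{W_+(X'')-W_-(X'')\}\mid X'=x'\big],$$
$$\Upsilon(\omega)=\Big\langle h,\prod_{j\in S}(1+a\omega x'_j)\Big\rangle-2\omega^tD_u.\tag{S3}$$
Then $\|\bar f\|=O_P(1)$. The function $h$ is determined by $(\bar f,u)$, and $(S,u,h)$ is independent of $(\omega,\sigma)$.

**Lemma S5.** Let $\hat\mu_l$ be of separate AIPW type. Suppose $\operatorname{rad}(\hat\mu_l)<r_N$, where $\sqrt N\,r_N\to\infty$. Then
$$P\{|\Upsilon(\omega)|\le4r_N\}\ge\tfrac12-o(1).$$

**Proof.** Condition on the parameters, the label indicators, the seed and $\mathcal L$. The first term of (5) is then a sum of independent variables, with mean
$$F_\sigma=\Big\langle\bar f,\ W_\sigma(x'')\prod_{j\in S}(1+a\omega x'_j)\Big\rangle.$$
For regular $u$ we have $w^*\le e$. So the variance of this sum is at most $e\max_i\|\hat\phi_i\|^2/N$, and
$$\hat\mu_l=F_\sigma+\kappa(\mathcal L,M)+o_P(r_N).$$

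Define the events
$$\mathcal E_\pm=\big\{|F_\pm+\kappa(\mathcal L,M)\mp\omega^tD_u|\le2r_N\big\}.$$
By Lemma S3 and the hypothesis, $P(\mathcal E_\pm\mid\sigma=\pm1)\ge3/4-o(1)$. Both events are determined by $\mathcal V$. Lemma S4 therefore gives
$$P(\mathcal E_+\cap\mathcal E_-\mid\sigma=1)\ge\tfrac12-o(1).$$
On this intersection, $|\Upsilon(\omega)|=|F_+-F_--2\omega^tD_u|\le4r_N$. The law of $\Upsilon(\omega)$ does not depend on $\sigma$. □

### IV.4 Orders of magnitude

Suppose $t=(\alpha'+o(1))t_*$ for a fixed $\alpha'>0$. Then $t\to\infty$, $t=o(\log k)$ and $t\log t=(\alpha'/2+o(1))\log k$. Since $\log k=\log s+\log\log p\le2s$, the requirement $t\le s/2-1$ holds eventually. Since $k\le N\le p$, we also have, for every constant $c>0$,
$$\binom dt=p^{(\alpha'+o(1))t_*},\qquad (ct)^{-t}=k^{-\alpha'/2+o(1)},\qquad \frac{B^t}{t!}=k^{-\alpha'/2+o(1)}.\tag{S4}$$

## V Proofs of Theorems 2–4

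### V.1 Proof of Theorem 2

Take $\omega$ uniform on $[-1,1]$, and put $r_N=e^{-3t}\Delta/5$. We claim that $\operatorname{rad}(\hat\mu_l)\ge r_N$ for all large $N$, provided
$$q=o\Big\{\binom dt\Big\}\quad\text{and}\quad\sqrt N\,r_N\to\infty.\tag{S5}$$

Fix a regular $u$. The functions $\chi_S(x')\{W_+(x'')-W_-(x'')\}$ are orthogonal for different $S$. With $J=\|u\|_0$, each has squared norm
$$4\sum_{j\text{ odd}}\binom Jj\delta^{2j}\le4(e^{J\delta^2}-1)\le4s\delta^2.$$

The function $\bar f$ lies in a fixed space of dimension at most $q$. Let $\mathsf P$ be the orthogonal projection onto that space. Applying Bessel's inequality to each member of an orthonormal basis of the space gives
$$\sum_S\|\mathsf P\{\chi_S(W_+-W_-)\}\|^2\le4qs\delta^2.$$
By Markov's inequality over $S$, and (S5),
$$|\langle h,\chi_S\rangle|\le\|\bar f\|\cdot\|\mathsf P\{\chi_S(W_+-W_-)\}\|=o_P(\sqrt s\,\delta).$$

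The coefficient of $\omega^t$ in (S3) is $a^t\langle h,\chi_S\rangle-2D_u$. With probability tending to one, its absolute value is therefore at least $\Delta$. The coefficients of $\Upsilon$ are independent of $\omega$, so Lemma S1 gives
$$P\{|\Upsilon(\omega)|\le4r_N\}\le\tfrac13+o(1).$$
If $\operatorname{rad}(\hat\mu_l)<r_N$ along a subsequence, this contradicts Lemma S5. The claim follows.

For (i), take the fixed value $t=\lfloor K\rfloor+1$. Then (S5) holds because $k\to\infty$.

For (ii), take $t=\lceil\alpha't_*\rceil$ with $\alpha<\alpha'<1$. By (S4), condition (S5) holds and $\sqrt N\,r_N=k^{(1-\alpha')/2+o(1)}$. Let $\alpha'\downarrow\alpha$. □

### V.2 Proof of Theorem 3

Take $\omega=1$ and $t$ fixed, so that $N\Delta^2\to\infty$. Let $K\ge1$ be the exponent of the OR learner. We use this learner to build a test for the problem in Assumption 3. The test runs neither the PS learner nor $\kappa$.

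1. Draw $u$ from its prior, and draw $N$ fair label indicators.
2. For each labeled unit, take an input pair $(x,y)$ and set $X'=x$. Draw the other nonconstant covariates uniformly. Draw a sign $y'$ with mean $Z_lg_u(X'')$, and set $Y=yy'$.
3. Run the OR learner on these labeled data, obtaining $\bar f$.
4. Estimate $\|h\|^2$ as described next, and accept if the estimate exceeds $\Delta^2/4$.

For step 4, draw $x'$ uniformly and complete it independently to four covariate vectors. In two of them, $x^{+}_1$ and $x^{+}_2$, the block $X''$ has density $W_+$. In the other two, $x^{-}_1$ and $x^{-}_2$, it has density $W_-$. The remaining nonconstant coordinates are uniform. This sampling uses $u$ but not $S$. The product
$$\{\bar f(x_1^+)-\bar f(x_1^-)\}\{\bar f(x_2^+)-\bar f(x_2^-)\}$$
has mean $\|h\|^2$ and is bounded by $4p^{2K}$. Averaging $\lceil N^2p^{4K}\rceil$ copies gives error $O_P(1/N)=o_P(\Delta^2)$.

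The sampling probabilities and the threshold can be stored in the circuit. Rounding the probabilities to $O(K\log p)$ bits changes the acceptance probability by $o(1)$. Since $N\le p$, the circuit has size at most $d^{K'}$ for large $d$, where $K'$ depends on $K$ but not on $t$. Choose $t$ from Assumption 3 for this $K'$. Suppose that $\operatorname{rad}(\hat\mu_l)<\Delta/4$ along a subsequence.

*Alternative.* The simulated labeled data follow the law of Section IV.1. By Lemma S5 with $r_N=\Delta/4$, with probability at least $1/2-o(1)$,
$$\Delta\le\Big\langle h,\prod_{j\in S}(1+ax'_j)\Big\rangle\le\|h\|(1+a^2)^{t/2}\le\sqrt2\,\|h\|.$$
So the test accepts with probability at least $1/2-o(1)$.

*Null.* The simulated outcomes are uniform signs, independent of the covariates and of $u$. Thus $\bar f$ is independent of $u$. This labeled law arises from a member of $\mathcal P$ with $\gamma^*=0$, so $\|\bar f\|=O_P(1)$.

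For $T\subset\{1,\dots,d\}$, put $f_T(x')=E_{\rm unif}\{\bar f(X)\chi_T(X'')\mid X'=x'\}$. Expanding $W_+-W_-$ gives
$$h=2\sum_{|T|\text{ odd}}\delta^{|T|}\Big(\prod_{j\in T}u_j\Big)f_T.$$
Under the prior, the products $\prod_{j\in T}u_j$ are orthogonal, with second moments $\rho^{|T|}$. Also $\sum_T\|f_T\|^2\le\|\bar f\|^2$, by Parseval's identity. Hence
$$E(\|h\|^2\mid\bar f)\le4\rho\delta^2\|\bar f\|^2.$$
It follows that $\|h\|^2=O_P(s\delta^2/p)=o_P(\Delta^2)$, and the test accepts with probability $o(1)$.

The test therefore has advantage above $1/3$ for infinitely many $d$, contradicting Assumption 3. Hence $\operatorname{rad}(\hat\mu_l)\ge\Delta/4$ for all large $N$. □

### V.3 Proof of Theorem 4

*Step 1: a general lower bound.* Take $\omega=1$. We show that $\operatorname{rad}(\hat\mu_l)\ge\Delta$ for all large $N$, provided $Q/\tau^2=o\{\binom dt\}$.

The *null answer* to a query is its mean when the covariates are uniform signs and $Y$ is an independent uniform sign. Use the oracle that returns the null answer whenever it is valid, and the exact mean otherwise. Let $H_0$ be the output when every answer is null. The queries on this path, and $H_0$ itself, depend only on the seed and the label indicators.

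For a query $f$, the exact mean minus the null answer equals $\langle\tilde f,\chi_S\rangle$, where
$$\tilde f(x')=\tfrac14E_{\rm unif}\big[\{f(X,1)-f(X,-1)\}Z_lg_u(X'')\mid X'=x'\big].$$
Since $|\tilde f|\le1$, Parseval's identity shows that, for each $u$, at most $\tau^{-2}$ sets $S$ make the null answer invalid. Consequently
$$P(H\ne H_0)\le Q\tau^{-2}\Big/\binom dt=o(1).$$

Let $\hat\mu_l^0$ be the estimator computed with $H_0$ in place of $H$ in both later stages. Its summary $M$ satisfies the hypothesis of Lemma S4, and $\hat\mu_l^0$ is a function of $\mathcal V$. Therefore
$$P(\sigma\hat\mu_l^0\le0)\ge\tfrac12-3p^{-\eta/4}.$$
For regular $u$, Lemma S3 gives $\sigma\mu_l\ge\Delta$. Hence
$$P\big(|\hat\mu_l-\mu_l|\ge\Delta,\ u\text{ regular}\big)\ge\frac12-3p^{-\eta/4}-\frac{16}s-\frac{Q}{\tau^2\binom dt}.$$
The right side tends to $1/2$ and does not depend on the estimator. So some law in $\mathcal P$, with a valid oracle, has error at least $\Delta$ with probability above $1/4$.

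Taking $t=\lfloor K\rfloor+1$ proves (i). Taking $t=\lceil\alpha't_*\rceil$ with $\alpha'>\alpha$, using (S4), and letting $\alpha'\downarrow\alpha$ gives
$$\mathcal R_N(\alpha)\ge N^{-1/2}k^{(1-\alpha)/2-o(1)}.$$

*Step 2: the parametric lower bound.* Consider two laws with $P(R=1)=1/2$, uniform labeled covariates, and $Y\in\{\pm1\}$ with $E(Y\mid X,R)=Z_lX'_1/2$. Among unlabeled units the covariates are independent signs. All have mean zero except $X'_1$, which has mean $\pm\theta$ with $\theta=1/(10\sqrt N)$.

Both laws belong to $\mathcal P$, they give the same exact oracle answers, and they have $\mu_l=\pm\theta/4$. The Kullback–Leibler divergence between the two samples is at most $2N\theta^2=0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. Under one of the laws, the error is therefore at least $\theta/4$ with probability at least $0.45$. Thus $\mathcal R_N(\alpha)\ge1/(40\sqrt N)$.

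*Step 3: the upper bound.* Use the query implementation of Section 3 with $t=\lfloor\alpha't_*\rfloor$, where $0<\alpha'<\alpha$. It makes at most $4mn(p+1)^t\le p^{\alpha t_*}$ queries for large $N$, and $\tau=N^{-1/2}\le\lambda$.

Take $H=\hat\phi$. Let $M$ list $\hat w(X_i)$ and $\hat\phi(X_i)Z_{il}$ for $i\in\mathcal T_3$, rounded to multiples of $1/N$. This uses $O(N\log N)\le L$ bits and changes the estimate by $O(1/N)$. Theorem 1(i), (S4) and $k=o(\sqrt N)$ give
$$\mathcal R_N(\alpha)\le CN^{-1/2}\big\{1+k^{(1-\alpha')/2+o(1)}\big\}.$$
For $\alpha\le1$, let $\alpha'\uparrow\alpha$. For $\alpha>1$, choose $\alpha'\in(1,\alpha)$. Together with Steps 1 and 2, this proves (ii). □
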